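# A Short Regret Analysis for RL under Linear Bellman Completeness with Deterministic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Sekhari, Krishnamurthy and Sun showed that null space randomization has regret $\tilde O(d^{5/2}H^{5/2}+d^2H^{3/2}\sqrt T)$ in linear Bellman complete MDPs with deterministic dynamics. We give a short, self-contained proof for the same algorithm with the same parameters. It yields the sharper bound $\tilde O((dH)^{3/2}\sqrt T)$. The idea is to merge all the perturbations of an episode into one Gaussian vector in $\mathbb R^{dH}$. The episode then becomes a round of linear Thompson sampling over paths, and the exponentially large value estimates drop out of the regret calculation. The proof also covers the extensions to inherent Bellman error and to approximate regression. The latter needs a condition on the precision of the oracle, and we show that the original statement is false without one.

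## 1 Introduction

An MDP is linear Bellman complete if Bellman backups of linear functions are linear. Exploration in such MDPs is delicate, because adding the usual bonuses or clipping the values destroys linearity. For deterministic dynamics, Wu et al. (2025), henceforth WSKS, avoid both operations by perturbing the value parameter only in directions orthogonal to the data. Their main theorem bounds the regret by $\tilde O(d^{5/2}H^{5/2}+d^2H^{3/2}\sqrt T)$, where $d$ is the feature dimension, $H$ the horizon and $T$ the number of rounds.

Their proof takes fifteen lemmas and eight supporting lemmas. It compares the algorithm's value estimate with an independent copy and with a pessimistic estimate defined by a minimization over the noise. These estimates can be exponentially large in $H$ when a trajectory leaves the span of the data. The proof must therefore carry span events and concentration events for two runs of the algorithm through every expectation.

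In this work, we compare the true values of paths, which are at most $H$. We measure every error in one norm, given by the covariance of the total noise. Four lemmas then suffice:

1. The algorithm follows the best path for a perturbed linear reward.
2. The regression error along any path is at most three standard deviations of the noise along it.
3. The regret of a round is controlled by the standard deviation along the path played, truncated at $H$.
4. These truncated standard deviations have a small sum.

The argument uses no independent copy, pessimistic value function, boundedness induction, covering number or pseudo-inverse. Whether a trajectory lies in the span of the data matters only in the last step, which is deterministic.

## 2 Related Works

**Efficient RL under Linear Bellman Completeness.** Zanette et al. (2020b) gave a statistically efficient algorithm, and Golowich and Moitra (2024) gave a computationally efficient one for a constant number of actions. After WSKS, Mhammedi et al. (2026) removed the need to optimize over the whole feature set when transitions are deterministic. Fan (2026) treated stochastic transitions and finite action sets under a coefficient bound. The main results of these two papers are sample complexity bounds for other algorithms, under norm assumptions that WSKS do not make. We know of no earlier proof of the regret theorem other than that of WSKS.

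**Analyses of Randomized Exploration.** The approach of WSKS follows the line of Abeille and Lazaric (2017), Russo (2019) and Zanette et al. (2020a). We use the older "unsaturated arm" argument of Agrawal and Goyal (2013); see also Kveton et al. (2019). Lemma 3 is their argument with two adjustments: widths are truncated, and the estimation error may depend on the current noise. Russo (2019) viewed tabular randomized value iteration as planning with perturbed rewards. Efroni et al. (2021) applied linear Thompson sampling to whole trajectories.

**Other Ingredients.** The algorithm is due to WSKS, as are the observation that its value regression can attain zero loss and the count of out-of-span rounds. The telescoping sum in Lemma 1 underlies both their value decomposition and reward shaping (Ng et al., 1999). We also use the Gaussian mixture and determinant arguments found in Abbasi-Yadkori et al. (2011), and the easy direction of the theorem of Kiefer and Wolfowitz (1960). All of these are proved below where needed. Our contribution is the reduction in Lemmas 1 and 2, which lets the bandit argument handle reward learning and null space exploration together.

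## 3 Preliminaries

Consider an MDP with states $\mathcal S$, actions $\mathcal A$ and horizon $H$. The reward at step $h$ lies in $[0,1]$ and has mean $r_h(s,a)$ given the past. The feature set $\Phi=\{\phi(s,a)\}$ spans $\mathbb R^d$ and lies in the Euclidean unit ball. As in WSKS, maxima over actions and policies are attained.

**Assumption 1 (Deterministic transitions).** Action $a$ in state $s$ always leads to one state $f(s,a)$.

**Definition 1 (Linear Bellman completeness).** There are a map $\mathcal T:\mathbb R^d\to\mathbb R^d$ and vectors $\omega_h^\star$ such that, for all $\theta\in\mathbb R^d$ and all $s,a,h$,
$$
\langle\mathcal T\theta,\phi(s,a)\rangle=\max_{a'}\langle\theta,\phi(f(s,a),a')\rangle,
\qquad r_h(s,a)=\langle\omega_h^\star,\phi(s,a)\rangle. \tag{1}
$$

No bound on the Euclidean norm of any parameter is assumed. The initial state $s_{t,1}$ of round $t$ may be random, or chosen by an adversary who sees the earlier rounds. The regret is
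$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(V^\star(s_{t,1})-V^{\pi_t}(s_{t,1})\big).
$$

We write $\|x\|_M^2=x^\top Mx$, $a\wedge b=\min\{a,b\}$, and
$$
\|\theta\|_\Phi=\sup_{\phi\in\Phi}|\langle\theta,\phi\rangle|,\qquad L=\log(6dHT^2).
$$
The notation $\tilde O$ hides constants and logarithms of $d,H,T$. Numbered results of WSKS refer to the ICLR 2025 version.

## 4 Algorithm

The algorithm is given a D-optimal design. This is a distribution $\rho$ on $\Phi$, supported on $m$ points, that maximizes the determinant of $\Lambda=\mathbb E_{\phi\sim\rho}[\phi\phi^\top]$.

Let $\phi_{i,h}=\phi(s_{i,h},a_{i,h})$. Let $P_{t,h}$ be the orthogonal projection onto $\mathrm{span}\{\phi_{i,h}:i<t\}$, and let $N_{t,h}=I-P_{t,h}$. Define
$$
\hat\Sigma_{t,h}=\sum_{i<t}\phi_{i,h}\phi_{i,h}^\top,\qquad
\Sigma_{t,h}=\Lambda+\hat\Sigma_{t,h},\qquad
\Lambda_{t,h}=P_{t,h}\Lambda P_{t,h}+N_{t,h}\Lambda N_{t,h}.
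$$
The last two matrices are positive definite because $\Lambda$ is.

> **Algorithm 1 (Null space randomization, WSKS).** In round $t$, set $\bar V_{t,H+1}=0$. For $h=H,\dots,1$:
>
> 1. Call a regression oracle to compute
> $$\hat\theta_{t,h}\in\arg\min_{\|\theta\|_\Phi\le W_h}\sum_{i<t}\big(\langle\theta,\phi_{i,h}\rangle-\bar V_{t,h+1}(s_{i,h+1})\big)^2,$$
> $$\hat\omega_{t,h}\in\arg\min_{\|\omega\|_\Phi\le1}\sum_{i<t}\big(\langle\omega,\phi_{i,h}\rangle-r_{i,h}\big)^2.$$
> 2. With fresh independent noise, draw $\bar\theta_{t,h}\sim\mathcal N(\hat\theta_{t,h},\sigma_h^2N_{t,h}\Lambda_{t,h}^{-1}N_{t,h})$ and $\bar\omega_{t,h}\sim\mathcal N(\hat\omega_{t,h},\sigma_{\rm R}^2\Sigma_{t,h}^{-1})$.
> 3. Set $q_{t,h}=\bar\theta_{t,h}+\bar\omega_{t,h}$, $\ \bar Q_{t,h}(s,a)=\langle q_{t,h},\phi(s,a)\rangle$ and $\bar V_{t,h}(s)=\max_a\bar Q_{t,h}(s,a)$.
>
> Then run the policy $\pi_t$ that is greedy for $\bar Q_t$.

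By the *original tuning* we mean the parameters in Appendix C of WSKS, namely $W_{H+1}=1$ and
$$
\begin{aligned}
\sigma_{\rm R}^2&=H\Big[1030(1+\varepsilon_2)^4d\log\big(24(1+\varepsilon_2)e^2T^3H^2\big)+4\varepsilon_1^2+16(1+\varepsilon_2)(1+\varepsilon_{\rm B}T)\Big],\\
\sigma_h&\ge\sqrt H\Big(\gamma\sqrt{6\varepsilon_1^2+12T\varepsilon_{\rm B}^2}+\sqrt{8m}\,(W_h+\varepsilon_2)\Big),\\
W_{h-1}&=W_h+1+2\varepsilon_2+2d\big(\sigma_h\sqrt{L+\log H}+\sigma_{\rm R}\sqrt L\big).
\end{aligned}
$$
The quantities $\varepsilon_1,\varepsilon_2,\varepsilon_{\rm B},\gamma$ are defined in Section 5. In the exact setting, $\varepsilon_1=\varepsilon_2=\varepsilon_{\rm B}=0$ and $\gamma$ plays no role.

## 5 Analysis

Theorems 1–3 correspond to Theorems 1–3 of WSKS. They follow from one result, which is outlined in Appendix B and proved in Appendix C. Assumption 1 is in force throughout.

### 5.1 Learning with an Exact Oracle

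**Theorem 1 (Exact oracle).** *Suppose the MDP is linear Bellman complete and the regressions are solved exactly. With the original tuning, Algorithm 1 satisfies*
$$
\mathrm{Reg}_T=\tilde O\big((dH)^{3/2}\sqrt T\big).
$$

This implies the bound of WSKS. It saves a factor $\sqrt d$ in the leading term and removes the additive term. Dividing by $T$ gives the following.

**Corollary 1 (Sample complexity).** *With i.i.d. initial states, $T=\tilde O(d^3H^3/\varepsilon^2)$ rounds suffice for a uniform draw from $\pi_1,\dots,\pi_T$ to be $\varepsilon$-optimal in expectation.*

### 5.2 Learning with an Approximate Oracle

**Assumption 2 (Approximate oracle).** Given the constraint $\|\theta\|_\Phi\le W$, the oracle returns a point with $\|\theta\|_\Phi\le W+\varepsilon_2$ whose loss exceeds the constrained minimum by at most $\varepsilon_1^2$. Here $\varepsilon_1,\varepsilon_2\in[0,1]$.

**Assumption 3 (Conditioning).** For some $\gamma\ge1$, every nonzero eigenvalue of $\sum_{j\le k}\phi_j\phi_j^\top$ is at least $\gamma^{-2}$ whenever $k\le d$ and $\phi_1,\dots,\phi_k\in\Phi$.

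**Theorem 2 (Approximate oracle).** *Suppose the MDP is linear Bellman complete and Assumptions 2 and 3 hold. If $\gamma\varepsilon_1\le\sqrt d$, the original tuning gives $\mathrm{Reg}_T=\tilde O((dH)^{3/2}\sqrt T)$. For arbitrary $\gamma\varepsilon_1$, adding $\gamma\varepsilon_1\sqrt H$ to $\sigma_{\rm R}$ in that tuning gives*
$$
\mathrm{Reg}_T=\tilde O\big((dH)^{3/2}\sqrt T+\gamma\varepsilon_1\,dH^{3/2}\sqrt T\big).
$$

WSKS intend $\varepsilon_1$ to be small enough to offset $\gamma$, but their statement does not require it. Some such condition is necessary.

**Proposition 1.** *There are instances satisfying Definition 1 and Assumptions 1–3, with $d=1$, $H=2$ and $\gamma\varepsilon_1=T^{1/4}$, on which the original tuning has regret $\Omega(T)$.*

On these instances, Theorem 2 of WSKS asserts regret $\tilde O(T^{3/4})$. Appendix D gives the example and locates the discrepancy.

### 5.3 Learning with Inherent Bellman Error

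**Definition 2 (Inherent linear Bellman error).** The MDP has inherent error $\varepsilon_{\rm B}\le1$ if both equalities in (1) hold to within $\varepsilon_{\rm B}$, for all $\theta\in\mathbb R^d$ and all $s,a,h$.

**Theorem 3 (Inherent Bellman error).** *Suppose the MDP has inherent error $\varepsilon_{\rm B}$ and the regressions are solved exactly. The original tuning gives*
$$
\mathrm{Reg}_T=\tilde O\big((dH)^{3/2}\sqrt T+\sqrt{\varepsilon_{\rm B}}\,dH^{3/2}T\big).
$$
*The same bound holds for an approximate oracle under Assumptions 2 and 3, provided $\gamma\varepsilon_1\le\sqrt d$.*

Each term is at most a term in the bound of WSKS. The first assertion therefore implies their Theorem 3, and it does not need Assumption 3. The second implies their combined Theorem 6 for $\gamma\varepsilon_1\le\sqrt d$.

Definition 2 is the one in WSKS, and our proof uses that it ranges over all $\theta$. We make no claim about the weaker notion in which $\theta$ ranges over a bounded set.

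## 6 Conclusion

Null space randomization can be analyzed as linear Thompson sampling in dimension $dH$, and its regret obeys the usual bound for that method. We have not changed the algorithm, so its computational requirements are those described by WSKS. Determinism enters in two places: a policy corresponds to a single path, and the value regression has noiseless targets.

## A Table of Notation

When a round $t$ is fixed we omit its index, writing for example $\Lambda_h$ for $\Lambda_{t,h}$. We set $q_{H+1}=0$.

| Symbol | Description |
|---|---|
| $\delta_h$ | Reward regression error $\hat\omega_h-\omega_h^\star$ |
| $\eta_h$ | Value regression error $\hat\theta_h-\mathcal Tq_{h+1}$ |
| $b_h$ | Total error $\delta_h+\eta_h$ |
| $\xi_h$ | Total noise $q_h-\hat\theta_h-\hat\omega_h$ |
| $C_h$ | Covariance of $\xi_h$, equal to $\sigma_{\rm R}^2\Sigma_h^{-1}+\sigma_h^2N_h\Lambda_h^{-1}N_h$ |
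| $\omega^\star,b,\xi$ | The vectors in $\mathbb R^{dH}$ obtained by stacking over $h$ |
| $C$ | The block diagonal matrix with blocks $C_1,\dots,C_H$ |
| $\mathcal X$ | The set of stacked features $(\phi(s_h,a_h))_{h\le H}$ of paths starting at $s_{t,1}$ |
| $X,\ x^\star$ | The elements of $\mathcal X$ given by the played path and by an optimal path |
| $\mathcal F$ | The $\sigma$-field generated by the earlier rounds and $s_{t,1}$ |

## B Proof Overview

Consider the exact setting. A telescoping sum shows that $X$ maximizes $\langle\omega^\star+b+\xi,x\rangle$ over $x\in\mathcal X$. The noise along $x=(x_1,\dots,x_H)$ has variance
$$
\|x\|_C^2=\sum_{h=1}^H\Big(\sigma_{\rm R}^2\|x_h\|_{\Sigma_h^{-1}}^2+\sigma_h^2\|N_hx_h\|_{\Lambda_h^{-1}}^2\Big). \tag{2}
$$

The first term covers the reward error. The value error may be huge, but it is orthogonal to the data, so the second term covers it. Hence $|\langle b,x\rangle|\le3\|x\|_C$ for all $x$.

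The bandit argument now bounds the regret of a round by a constant times $\mathbb E[H\wedge\sqrt{dHL}\,\|X\|_C]$, plus a negligible term. On the played path, the second term of (2) vanishes in all but $dH$ rounds. The truncation handles those rounds, so $\sigma_h$ never enters the bound.

## C Full Proof for Section 5

Let $\kappa=\gamma\varepsilon_1$, with $\kappa=0$ when $\varepsilon_1=0$. For Theorem 1 alone, the reader may set $\varepsilon_1=\varepsilon_2=\varepsilon_{\rm B}=\kappa=0$ throughout.

**Theorem 4.** *Suppose the MDP has inherent error $\varepsilon_{\rm B}$ and Assumptions 1 and 2 hold. If $\varepsilon_1>0$, suppose also that Assumption 3 holds. Let $W_H\ge0$ and*
$$\sigma_{\rm R}\ge\sqrt H\big(3\sqrt{dL}+2\varepsilon_{\rm B}\sqrt T+\kappa\big),\tag{3a}$$
$$\sigma_h\ge\sqrt H\,(W_h+\varepsilon_2+\kappa)\qquad(1\le h\le H),\tag{3b}$$
$$W_{h-1}\ge W_h+1+2\varepsilon_2+2d\sqrt L\,(\sigma_h+\sigma_{\rm R})\qquad(2\le h\le H).\tag{3c}$$
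*Then Algorithm 1 satisfies $\mathrm{Reg}_T\le c\,\sigma_{\rm R}\,dHL\sqrt T$ for an absolute constant $c$.*

**Normalization when $\varepsilon_{\rm B}>0$.** The backup is positively homogeneous, so $\mathcal T(k\theta)/k$ represents the backup of $\theta$ to within $\varepsilon_{\rm B}/k$. As $k\to\infty$, these vectors form a Cauchy sequence in the norm $\|\cdot\|_\Phi$, and their limit represents the backup exactly. Redefine $\mathcal T\theta$ as this limit, and divide $\omega_h^\star$ by $1+\varepsilon_{\rm B}$. Then the first equality in (1) is exact, and
$$
\|\omega_h^\star\|_\Phi\le1,\qquad |r_h(s,a)-\langle\omega_h^\star,\phi(s,a)\rangle|\le2\varepsilon_{\rm B}. \tag{4}
$$

**Properties of the design.** Clearly $\|\theta\|_\Lambda\le\|\theta\|_\Phi\le\|\theta\|_2$. For $\phi\in\Phi$, the derivative of $\log\det((1-\lambda)\Lambda+\lambda\phi\phi^\top)$ at $\lambda=0$ is $\|\phi\|^2_{\Lambda^{-1}}-d$. It is nonpositive by D-optimality, so $\phi\phi^\top\preceq d\Lambda$. It follows that $\Lambda\preceq\Sigma_{t,h}\preceq(1+dT)\Lambda$ and $N_{t,h}\phi\phi^\top N_{t,h}\preceq d\Lambda_{t,h}$ for $t\le T+1$. Hence
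$$
\det\Sigma_{t,h}\le e^{dL}\det\Lambda,\qquad \|\phi\|_{C_{t,h}}\le\sqrt d\,(\sigma_h+\sigma_{\rm R}). \tag{5}
$$

In Sections C.1–C.3 we fix a round. The objects $\mathcal X$, $x^\star$ and $C$ are determined by $\mathcal F$, and $\xi\sim\mathcal N(0,C)$ given $\mathcal F$. The error $b$ depends on $\xi$, and no step below requires otherwise.

### C.1 Reduction to a Linear Bandit

**Lemma 1.** *The played path $X$ maximizes $\langle u,x\rangle$ over $x\in\mathcal X$, where $u=\omega^\star+b+\xi$.*

**Proof.** By the definitions, $u_h=q_h-\mathcal Tq_{h+1}$. For a path $(s_h,a_h)_{h\le H}$ with stacked features $x$, (1) gives
$$
\langle u,x\rangle=\sum_h\big(\bar Q_h(s_h,a_h)-\bar V_{h+1}(s_{h+1})\big)
=\bar V_1(s_1)-\sum_h\big(\bar V_h(s_h)-\bar Q_h(s_h,a_h)\big).
$$
Every term of the last sum is nonnegative, and all of them vanish on the greedy path. ∎

### C.2 High-probability Event

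**Lemma 2.** *Let $\beta=\sqrt{2dHL}$. There is an event $E$ with $\Pr(E^c)\le1/T$ on which, for all $x\in\mathbb R^{dH}$,*
$$
|\langle\xi,x\rangle|\le\beta\|x\|_C,\qquad|\langle b,x\rangle|\le3\|x\|_C.
$$

**Proof.** *The event.* The vector $g=C^{-1/2}\xi$ is standard Gaussian. Put $S_h=2\sum_{i<t}\big(r_{i,h}-r_h(s_{i,h},a_{i,h})\big)\phi_{i,h}$ and
$$
E=\Big\{\|g\|_\infty\le\sqrt{2L},\ \text{ and }\ \|S_h\|^2_{\Sigma_h^{-1}}\le3dL\ \text{ for all }h\Big\}.
$$
On $E$ we have $\|g\|_2\le\beta$, which gives the first inequality.

Hoeffding's lemma states that $\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2/8}$ if $\zeta$ is centered and lies in an interval of length one. Applying it conditionally to each reward in turn gives
$$
\mathbb E\exp\big(\langle v,S_h\rangle-\tfrac12\|v\|^2_{\hat\Sigma_h}\big)\le1\qquad\text{for every }v\in\mathbb R^d.
$$
Average over $v\sim\mathcal N(0,\Lambda^{-1})$ and complete the square to obtain
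$$
\mathbb E\Big[\sqrt{\det\Lambda/\det\Sigma_h}\;\exp\big(\tfrac12\|S_h\|^2_{\Sigma_h^{-1}}\big)\Big]\le1.
$$
By (5) and Markov's inequality, the condition on $S_h$ fails with probability at most $e^{-dL}$. Together with the Gaussian tail bound, this gives $\Pr(E^c)\le2dHe^{-L}+He^{-dL}\le1/T$. From now on we work on $E$.

*The reward error.* By (4), $\omega_h^\star$ is feasible, so the loss of $\hat\omega_h$ exceeds that of $\omega^\star_h$ by at most $\varepsilon_1^2\le1$. Expanding the squares and using (4) again,
$$
\|\delta_h\|^2_{\hat\Sigma_h}\le\langle\delta_h,S_h\rangle+4\varepsilon_{\rm B}\sqrt T\,\|\delta_h\|_{\hat\Sigma_h}+1.
$$
Adding $\|\delta_h\|_\Lambda^2\le(2+\varepsilon_2)^2\le9$ gives $\|\delta_h\|^2_{\Sigma_h}\le(\sqrt{3dL}+4\varepsilon_{\rm B}\sqrt T)\|\delta_h\|_{\Sigma_h}+10$. Therefore
$$
\|\delta_h\|_{\Sigma_h}\le\sqrt{3dL}+4\varepsilon_{\rm B}\sqrt T+\sqrt{10}\le6\sqrt{dL}+4\varepsilon_{\rm B}\sqrt T. \tag{6}
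$$

*The value error.* By (5), $\|\xi_h\|_\Phi\le\sqrt{2dL}\cdot\sqrt d\,(\sigma_h+\sigma_{\rm R})$. The oracle's constraints and (3c) then give, for $2\le h\le H$,
$$
\|q_h\|_\Phi\le(W_h+\varepsilon_2)+(1+\varepsilon_2)+\|\xi_h\|_\Phi\le W_{h-1}.
$$
By (1), $\|\mathcal Tq_{h+1}\|_\Phi\le\|q_{h+1}\|_\Phi\le W_h$ for every $h\le H$, so $\mathcal Tq_{h+1}$ is feasible in the value regression. Also by (1), the loss of any $\theta$ in that regression equals $\|\theta-\mathcal Tq_{h+1}\|^2_{\hat\Sigma_h}$. Hence
$$
\|\eta_h\|_{\hat\Sigma_h}\le\varepsilon_1,\qquad\|\eta_h\|_\Lambda\le2W_h+\varepsilon_2.
$$

If $\varepsilon_1=0$, this forces $P_h\eta_h=0$. Otherwise, apply Assumption 3 to a basis of the data span chosen among the observed features, which gives $\hat\Sigma_h\succeq\gamma^{-2}P_h$. In both cases $\|P_h\eta_h\|_\Lambda\le\|P_h\eta_h\|_2\le\kappa$. Thus
$$
\|P_h\eta_h\|_{\Sigma_h}\le\varepsilon_1+\kappa\le2\kappa,\qquad
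\|N_h\eta_h\|_{\Lambda_h}=\|N_h\eta_h\|_\Lambda\le2W_h+\varepsilon_2+\kappa. \tag{7}
$$

*The total error.* Write $\langle b_h,x_h\rangle=\langle\delta_h+P_h\eta_h,x_h\rangle+\langle N_h\eta_h,N_hx_h\rangle$. By (6), (7), (3a) and (3b),
$$
|\langle b,x\rangle|\le\frac2{\sqrt H}\sum_h\Big(\sigma_{\rm R}\|x_h\|_{\Sigma_h^{-1}}+\sigma_h\|N_hx_h\|_{\Lambda_h^{-1}}\Big)\le2\sqrt2\,\|x\|_C.
$$
The last step is the Cauchy–Schwarz inequality over the $2H$ terms of (2). ∎

### C.3 Regret in One Round

For $x\in\mathcal X$, define the gap $\Delta(x)=\langle\omega^\star,x^\star-x\rangle$ and the width $w(x)=(\beta+3)\|x\|_C$. By (4), $\Delta(x)\le2H$. Let $p=\Pr(\mathcal N(0,1)\ge3)$.

**Lemma 3.** $\displaystyle\mathbb E\,\Delta(X)\le\frac4p\Big(\mathbb E[H\wedge w(X)]+\frac HT\Big).$

**Proof.** Put
$$
w_0=\inf\{w(x):x\in\mathcal X,\ \Delta(x)\le w(x)\},\qquad Y=(H\wedge w(X))+H\mathbf 1_{E^c}.
$$
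The path $x^\star$ is admissible in the infimum, and $w_0$ is determined by $\mathcal F$.

On $E$, Lemma 2 gives $|\langle u-\omega^\star,x\rangle|\le w(x)$. Lemma 1 then gives $\Delta(X)\le\Delta(x)+w(x)+w(X)$ for every $x\in\mathcal X$, so $\Delta(X)\le2w_0+w(X)$. Since also $\Delta(X)\le2H$, we have, whether or not $E$ holds,
$$
\Delta(X)\le2(H\wedge w_0)+2Y. \tag{8}
$$

The event $G=\{\langle\xi,x^\star\rangle\ge3\|x^\star\|_C\}$ has probability at least $p$ given $\mathcal F$. On $G\cap E$ we have $\langle b+\xi,x^\star\rangle\ge0$, and so
$$
\langle\omega^\star,x^\star\rangle\le\langle u,x^\star\rangle\le\langle u,X\rangle\le\langle\omega^\star,X\rangle+w(X).
$$
Thus $X$ is itself admissible in the infimum, and $w_0\le w(X)$. Since $Y\ge H$ off $E$, it follows that $H\wedge w_0\le Y$ on all of $G$. Hence
$$
p\,(H\wedge w_0)\le\mathbb E[Y\mid\mathcal F].
$$
Taking expectations in (8) gives $\mathbb E\Delta(X)\le(2/p+2)\,\mathbb EY$. The lemma follows from $\Pr(E^c)\le1/T$. ∎

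### C.4 Summing over Rounds

We now restore the index $t$.

**Lemma 4.** *On every run of the algorithm, $\sum_{t=1}^T\big(\sigma_{\rm R}\wedge\|X_t\|_{C_t}\big)^2\le3dHL\,\sigma_{\rm R}^2$.*

**Proof.** If $N_{t,h}\phi_{t,h}\ne0$ for some $h$, the data span at step $h$ gains a dimension. There are at most $dH$ such rounds, and each contributes at most $\sigma_{\rm R}^2$.

In every other round, (2) gives $\|X_t\|^2_{C_t}=\sigma_{\rm R}^2\sum_hz_{t,h}$, where $z_{t,h}=\|\phi_{t,h}\|^2_{\Sigma_{t,h}^{-1}}$. Moreover,
$$
1\wedge\sum_hz_{t,h}\le2\sum_h\log(1+z_{t,h})=2\sum_h\log\frac{\det\Sigma_{t+1,h}}{\det\Sigma_{t,h}}.
$$
The right side is nonnegative. Its sum over all $t$ telescopes, and is at most $2dHL$ by (5). ∎

**Proof of Theorem 4.** By (4), the regret of round $t$ is at most $\Delta_t(X_t)+4\varepsilon_{\rm B}H$. Both $\beta$ and $\sigma_{\rm R}$ are at least $\sqrt H$, so
$$
H\wedge w_t(X_t)\le(\beta+3)\big(\sigma_{\rm R}\wedge\|X_t\|_{C_t}\big).
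$$
Lemma 3, the Cauchy–Schwarz inequality and Lemma 4 now give
$$
\mathrm{Reg}_T\le\frac4p\Big((\beta+3)\,\sigma_{\rm R}\sqrt{3dHLT}+H\Big)+4\varepsilon_{\rm B}HT.
$$
By (3a), the last term is at most $2\sigma_{\rm R}\sqrt{HT}$. Every term is therefore $O(\sigma_{\rm R}\,dHL\sqrt T)$. ∎

**Proof of Theorems 1–3.** If $d>T$, the bounds follow from $\mathrm{Reg}_T\le HT\le H\sqrt{dT}$. So let $d\le T$. The original tuning satisfies (3b) and (3c) by inspection. Since $L\le\log(24e^2T^3H^2)$ and $\varepsilon_{\rm B}\le1$, it also satisfies
$$
\sigma_{\rm R}^2\ge H(1030\,dL+16\,\varepsilon_{\rm B}T)\ge H\big(4\sqrt{dL}+2\varepsilon_{\rm B}\sqrt T\big)^2.
$$
Thus (3a) holds if $\kappa\le\sqrt d$. It holds for every $\kappa$ once $\kappa\sqrt H$ is added to $\sigma_{\rm R}$. The original value is $\sigma_{\rm R}=\tilde O\big(\sqrt{H(d+\varepsilon_{\rm B}T)}\big)$, so Theorem 4 gives all three results. ∎

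## D The Precision Condition in Theorem 2

The regret proof does not use this section.

**Proof of Proposition 1.** Take $d=1$, $H=2$, $\gamma=T^{1/4}$, $\varepsilon_1=1$ and $\varepsilon_2=0$. There are three states $y,y',z$ and two actions $a\in\{0,1\}$, with
$$
\phi(y,a)=a/\gamma,\qquad\phi(y',a)=a,\qquad\phi(z,a)=0.
$$
Every transition leads to $z$, the reward equals the feature, and the initial state is uniform on $\{y,y'\}$. Definition 1 holds with $\mathcal T=0$ and $\omega^\star_h=1$. Assumption 3 holds, and $\Lambda=1$. The original tuning has $\sigma_{\rm R}=O(\sqrt{\log T})$ and $W_1\ge\sigma_2\ge\gamma$.

Let the oracle return the exact minimizer of least norm, with one exception: it returns $\hat\theta_{t,1}=-\gamma$ whenever $\hat\Sigma_{t,1}=\gamma^{-2}$. All targets in that regression are zero, so this answer has loss $1$ and satisfies Assumption 2.

In round 1 both estimates are zero. With probability $1/4$, the learner therefore starts at $y$ and plays action $1$. For as long as this remains the only nonzero feature observed at step 1, we have $N_{t,1}=0$, $\hat\omega_{t,1}=1$ and $\hat\theta_{t,1}=-\gamma$. Then $q_{t,1}$ is Gaussian with mean $1-\gamma$ and variance at most $\sigma_{\rm R}^2$. It is negative except with probability at most
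$$
\exp\big(-(\gamma-1)^2/(2\sigma_{\rm R}^2)\big)=o(1/T).
$$

When $q_{t,1}$ is negative, the learner plays action $0$ and observes the zero feature, so the situation persists. Each such round that starts at $y'$ has regret $1$. Hence $\mathrm{Reg}_T\ge(1/8-o(1))\,T$. ∎

**Remark 1.** The optimism lemma of WSKS allows a slack of order $\gamma\varepsilon_1H$ in each round. In the proof of their lemma "Adding necessary event conditions", this slack leaves the sum over rounds without a factor $T$. Restoring the factor adds a term of order $\gamma\varepsilon_1HT$ to their bounds, which makes them trivial for $\gamma\varepsilon_1\ge1$. Theorems 2 and 3 therefore imply the corrected bounds for every value of $\gamma\varepsilon_1$. This issue does not affect their Theorem 1.
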